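# Density Sketches: A Corrected Error Bound with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Desai, Coleman and Shrivastava (arXiv:2102.12301) bounds the integrated mean square error of the distribution sampled from a Density Sketch. That theorem is false as printed, so it cannot be proved at full strength. We give two counterexamples with a smooth density on the line. The first shows that the heap term needs a factor $h^{-d}$, where $h^d$ is the volume of a bin. The second shows that hash collisions cause an error that does not decay with the sample size. We then prove a corrected theorem, which also accounts for negative count estimates. The proof consists of one deterministic inequality, one second-moment computation and the Poincaré inequality on a cube. It works for every sample size and every heap rule, and it also gives a bound with no failure probability.

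## 1 Introduction

A summary from which one can draw fresh samples can stand in for a data set, provided that the sampled distribution is close to the true one. Histograms have this property, and their error is well understood [2, 3], but they need a counter for each occupied bin. The Density Sketch of [1] puts the counters in a count sketch [4], tracks heavy bins in a heap, and samples from those bins. Later work analyzes a different bounded-memory sampler, built from a pruned tree of private approximate counts [9].

Theorem 1 of [1], reproduced as (2) below, is the accuracy guarantee for Density Sketches. Its argument passes through four estimators. It carries separate bias and variance estimates through a random normalization, using Taylor expansions in the bin width and in the normalization error. We know of no other proof and of no earlier correction.

**Our contribution:** We do not prove the printed statement. We disprove it (Theorem 2), and give a short, complete proof of a corrected statement (Theorem 1). The correction makes three changes.

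1. The heap term is divided by the bin volume.
2. A collision term that does not decay with the sample size is added, and the failure probability changes accordingly.
3. A term for negative count estimates is added. It is zero when all estimates are nonnegative, as [1] tacitly assumes.

The counterexamples show that the first two changes to the error bound are both needed. We do not claim that the third is.

**Why the proof is shorter:** We never compute the bias or variance of a normalized estimator. One inequality between vectors handles the heap and the normalization together, before any expectation is taken. What remains are second moments of linear functions of the counts.

## 2 Background

### 2.1 Count Sketches

A count sketch [4] has $K$ independent rows of $R$ counters. Row $k$ adds the count $c_b$ of key $b$ to counter $g_k(b)$, with sign $s_k(b)$. We assume that $P(g_k(a)=g_k(b))\le 1/R$ for $a\ne b$, and that $s_k$ is uniform, 4-wise independent and independent of $g_k$. Fully random hashing qualifies. The text of [1] asks only for universal hashing, but its calculations treat collisions of different pairs as uncorrelated, which is what 4-wise independence provides.

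As in the proofs of [1], a query averages the rows. It returns

$$
\hat c_b=c_b+\sum_{a\ne b}c_a\,\xi_{ab},\qquad
\xi_{ab}=\frac1K\sum_{k=1}^K s_k(a)s_k(b)\,\mathbf 1\{g_k(a)=g_k(b)\}.
\tag{1}
$$

Our variance calculation for (1) is the standard one from [4, 5, 6]; see also [7, Lemmas 2 and 3]. We include it in full.

### 2.2 Histograms

The squared error of a piecewise constant estimator splits orthogonally into the error in the bin probabilities and the error of replacing the density by its bin averages [3, §1.1.1]. We bound the latter by the classical Poincaré–Wirtinger inequality, and recall its usual Fourier proof.

## 3 Density Sketches

### 3.1 Notation

The data $X_1,\dots,X_n$ are i.i.d. with density $f$ on $\mathbb R^d$, and are independent of the hash functions. The bins are the cubes of a grid of width $h$. Bin $b$ has probability $p_b=\int_b f$, count $c_b$ and frequency $q_b=c_b/n$. For vectors indexed by bins, $\|\cdot\|$ is the Euclidean norm. For functions, $\mathcal R(\phi)=\int\phi^2$.

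In [1], "bins" sometimes means the occupied bins and sometimes the bins with $p_b>0$. We allow $\mathcal B$ to be either set, provided that it is finite. Write $B=|\mathcal B|$, which is $\#bins$ in [1], and $\bar B=E B$.

### 3.2 Constructing the Sketch

The bin of each data point is inserted into the count sketch. A heap of capacity $H\ge1$ retains a nonempty set $T$ of occupied bins, and retains all of them if it never fills. We use nothing else about $T$. The estimated total and the capture ratio ($ratio_h$ in [1]) are

$$
\hat n=\sum_{b\in\mathcal B}\hat c_b,\qquad
\rho=\frac1{\hat n}\sum_{b\in T}\hat c_b ,
$$

with $\rho=1$ if $\hat n=0$. Put $t=\hat n/n$. Let $\hat q_b=\hat c_b/n$ on $\mathcal B$, and $\hat q_b=0$ elsewhere.

### 3.3 $\hat f_S$: Sampling from the Sketch

The sampler picks $b\in T$ with probability $\hat p_b$ proportional to $\hat c_b$, and returns a uniform point of $b$. Its density $\hat f_S$ equals $\hat p_b/h^d$ on bin $b$, where $\hat p_b=0$ outside $T$.

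Estimates can be negative, a case that [1] does not treat. As is customary for noisy histograms [8], we give negative estimates weight zero. If no estimate in $T$ is positive, we take $\hat p$ uniform on $T$. Runs with nonnegative weights and a positive total are unaffected. The total negative mass is

$$
\nu=\sum_{b}\max(-\hat q_b,0).
$$

## 4 Analysis

We assume that $f$ is $C^1$ on each bin up to its boundary (the Sobolev class $H^1$ suffices), and that $\mathcal R(f)$ and $\mathcal R(|\nabla f|)$ are finite.

**Integrated square error:** Write $\mathrm{ISE}=\int(\hat f_S-f)^2$ and $\mathrm{IMSE}=E[\mathrm{ISE}]$. Theorem 1 of [1] asserts that, with probability $1-\delta$, where $\delta=B/(\epsilon^2nR)$,

$$
\begin{aligned}
\mathrm{IMSE}\le{}&12(1-\rho)^2
+3(1+2\epsilon)\Big(\frac1{nh^d}+\frac{\mathcal R(f)}n+o\big(\tfrac1n\big)+\frac{B-1}{KRnh^d}\Big)\\
&+3(1+3\epsilon)\frac{h^2d}{4}\mathcal R(|\nabla f|)
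+3\epsilon\Big(1+2\mathcal R(f)+h\sqrt d\int f|\nabla f|\Big).
\end{aligned}
\tag{2}
$$

Section 5 refutes this. Here we state the corrected theorem, followed by the three lemmas from which it follows. All proofs are in Appendix A.

**Theorem 1 (Main Theorem: $\hat f_S$ to $f$).** *Let*

$$
W=\frac{12(1-\rho)^2+15\nu^2}{h^d},\qquad
\Gamma=\frac{\bar B-1}{KRnh^d}+\frac{\bar B\,\mathcal R(f)}{KR}.
$$

*(a) For $0<\epsilon\le\frac14$, the event $A=\{|\hat n-n|\le\epsilon n\}$ has probability at least $1-2h^d\Gamma/\epsilon^2$. For every event $G\subseteq A$,*

$$
E[\mathrm{ISE}\,\mathbf 1_G]\le E[W\mathbf 1_G]+3\Big(\frac1{nh^d}+\Gamma\Big)+\frac{h^2}{\pi^2}\mathcal R(|\nabla f|)+15\epsilon^2\mathcal R(f).
$$

*(b) With no exceptional event,*

$$
\mathrm{IMSE}\le E[W]+\frac3{nh^d}+67\,\Gamma+\frac{h^2}{\pi^2}\mathcal R(|\nabla f|).
$$

**Interpretation:** Part (a) is the counterpart of (2). The first summand of $\Gamma$ is the printed sketch term, and the second is the missing one. Apart from the three changes listed in Section 1, no coefficient exceeds the printed one, since $1/\pi^2<3d/4$ and $15\epsilon^2<6\epsilon$. The argument in [1] also needs small $\epsilon$, as it discards terms of order $\epsilon^2$. Part (b) removes $\epsilon$ and $\delta$ altogether, at the price of a larger constant on $\Gamma$.

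**Lemma 1 [functions to vectors].** *We have $\|p\|^2\le h^d\mathcal R(f)$ and*

$$
\mathrm{ISE}\le \frac{\|\hat p-p\|^2}{h^d}+\frac{h^2}{\pi^2}\mathcal R(|\nabla f|).
$$

**Interpretation:** Smoothness is used only here. The rest of the proof concerns bin probabilities.

**Lemma 2 [$\hat q$ to $p$].** *We have*

$$
E\|\hat q-p\|^2\le\frac1n+h^d\Gamma,\qquad E(t-1)^2\le2h^d\Gamma .
$$

*If $B\le B_0$ for a constant $B_0$, then also $E\nu^2\le B_0h^d\Gamma$.*

**Interpretation:** The same quantity controls the individual estimates and their total. The last bound lets one remove $\nu$ from Theorem 1 by adding $15B_0\Gamma$.

**Lemma 3 [$\hat p$ to $p$].** *Whenever $t\ge\frac34$,*

$$
\|\hat p-p\|^2\le12(1-\rho)^2+15\nu^2+3\|\hat q-p\|^2+15(t-1)^2\|p\|^2 .
$$

**Interpretation:** This inequality is deterministic, so the heap may depend on the data and the hash functions in any way.

## 5 Counterexamples

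Fix a smooth density $f$ on $\mathbb R$ that is positive exactly on $(0,1)$ and equals $1$ on $[\frac14,\frac34]$. Let $m\ge12$ be a multiple of $4$. Take $h=1/m$, $K=1$, $\epsilon=n^{-1/4}$ and fully random hash functions. With one row, mean and median recovery coincide.

**Theorem 2 [failure of the printed bound].** *Let $n$ be sufficiently large in terms of $m$. Then $\delta\le1/m$, the right side of (2) is at most $12(1-\rho)^2+\mathcal R(f')/m^2$, and the following hold.*

*(a) If $H=1$ and $R=m^2n^2$, then $E(1-\rho)^2\le3$, and with probability at least $\frac12$,*

$$
\nu=0,\qquad 0<\rho\le1,\qquad \mathrm{ISE}\ge m-2\max f .
$$

*(b) If $H=m+1$ and $R=m^2$, then $E(1-\rho)^2\le m^{-3}$, and with probability at least $\frac1{40}$,*

$$
\nu=0,\qquad \rho=1,\qquad \mathrm{ISE}\ge\frac2{9m}.
$$

**Interpretation:** Inequality (2) mixes an expectation with random quantities, so it has several readings. Let $m\to\infty$. Both on the stated events and in expectation, its right side is $O(1)$ in (a) and $O(m^{-2})$ in (b). The error on those events is at least of order $m$ in (a) and $m^{-1}$ in (b). Moreover, those events meet any event of probability at least $1-1/m$ with probability at least $\frac1{40}-\frac1m$.

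Hence (2) fails whether its left side is the realized error, its mean, or its mean over an event of probability $1-\delta$. It fails whether or not the right side is averaged. No estimate is negative on these events, so our convention for negative weights plays no role.

Neither of the first two changes suffices alone. The added collision term is negligible in (a), and the corrected heap term is negligible in (b). The lower bounds have the orders of the two corrections, namely $h^{-d}=m$ and $B/(KR)=1/m$.

## 6 Discussion: What Remains of the Printed Bound

**The heap term:** The proof of Theorem 5 in [1] uses $\int\phi^2\le(\int|\phi|)^2$. For functions constant on bins, this needs a factor $h^{-d}$ on the right. The problem is also visible by rescaling, a familiar test for $L^2$ risk bounds [3, §1.3]. Multiplying the data and $h$ by $\sigma$ multiplies the ISE by $\sigma^{-d}$ and leaves $\rho$ unchanged.

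**The collision term:** The proofs of Theorems 3 and 4 in [1] treat the collision terms of different data points as uncorrelated. Points in the same bin share their hash values, so the variance involves $\sum_b c_b^2$ in place of $n$. As a result, Theorem 1 certifies a small error only when $KR$ is large compared with $\bar B$. Median recovery over several rows can have smaller variance [7] and is not covered by Theorem 1.

**A range in which (2) holds:** Suppose that $h\ge1$, $B\le B_0$ and $KR\ge28B_0^2/\epsilon$, for any $\epsilon>0$. Then

$$
(67+15B_0)\Gamma\le\frac{82B_0^2(1+\mathcal R(f))}{KR}\le3\epsilon(1+\mathcal R(f)).
$$

So Theorem 1(b) and Lemma 2 give (2), with its right side averaged and with no failure probability.

**Consistency:** Suppose that $T=\mathcal B$ and $B\le B_0$. Then $\rho=1$, and the same two results give $\mathrm{IMSE}\to0$ whenever $h\to0$, $nh^d\to\infty$ and $KR/B_0^2\to\infty$.

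## 7 Conclusion

The printed guarantee for Density Sketches understates both the cost of discarding bins and the cost of hash collisions. With these corrected and negative estimates accounted for, a finite-sample guarantee follows from three elementary lemmas.

## Appendix A

### A.1 Lemma 1: functions to vectors

By Cauchy–Schwarz, $p_b^2\le h^d\int_bf^2$, which gives the first claim. Let $\bar f=p_b/h^d$ on each bin $b$. Since $f-\bar f$ has integral zero on every bin,

$$
\mathrm{ISE}=h^{-d}\|\hat p-p\|^2+\int(f-\bar f)^2 .
$$

Translate a bin $b$ to $[0,h]^d$. Let $a_k$, for $k\in\mathbb Z_{\ge0}^d$, be the coefficients of $f$ in the orthonormal basis proportional to $\prod_j\cos(\pi k_jx_j/h)$. For fixed $j$ and $k_j\ge1$, replacing the $j$th cosine by a sine gives an orthonormal system. The sine vanishes at $0$ and $h$, so integration by parts shows that $\partial_jf$ has coefficients $-\pi k_ja_k/h$ in this system. Bessel's inequality, summed over $j$, gives

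$$
\frac{h^2}{\pi^2}\int_b|\nabla f|^2\ge\sum_k|k|^2a_k^2\ge\sum_{k\ne0}a_k^2=\int_b(f-\bar f)^2 .
$$

Now sum over the bins. ∎

### A.2 Lemma 2: $\hat q$ to $p$

Let $E'$ denote expectation given the data, which determine $q$ and $\mathcal B$. The variables $\xi_{ab}$ in (1) have mean zero and variance at most $1/(KR)$. They are orthogonal for distinct unordered pairs, because some sign occurs exactly once in each resulting product. With all indices in $\mathcal B$,

$$
\hat q_b-q_b=\sum_{a\ne b}q_a\xi_{ab},\qquad
t-1=\sum_{\{a,b\}}(q_a+q_b)\xi_{ab}.
$$

Using $(q_a+q_b)^2\le2q_a^2+2q_b^2$, we obtain

$$
E'\hat q=q,\qquad
E'\|\hat q-q\|^2\le V,\qquad
E'(t-1)^2\le2V,\qquad\text{where } V=\frac{(B-1)\|q\|^2}{KR}.
$$

To average $V$, write $\|q\|^2=\frac1n+\frac1{n^2}\sum_{i\ne j}I_{ij}$, where $I_{ij}$ indicates that $X_i$ and $X_j$ share a bin. We have $E[(B-1)I_{ij}]\le\bar B\|p\|^2$. This is immediate when $B$ is deterministic. When $B$ counts occupied bins and $I_{ij}=1$, the number $B-1$ is at most the number of bins occupied by the other $n-2$ points. That number is independent of $I_{ij}$ and at most $B$, which gives the same bound. Therefore, by Lemma 1,

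$$
EV\le\frac1{KR}\Big(\frac{\bar B-1}n+\bar B\|p\|^2\Big)\le h^d\Gamma .
$$

This proves the bound on $E(t-1)^2$. Since $E'\hat q=q$,

$$
E\|\hat q-p\|^2=\sum_b\frac{p_b(1-p_b)}n+E\|\hat q-q\|^2\le\frac1n+h^d\Gamma .
$$

Finally, $q\ge0$ gives $\nu\le\sum_b|\hat q_b-q_b|\le\sqrt B\,\|\hat q-q\|$, which proves the last claim. ∎

### A.3 Lemma 3: $\hat p$ to $p$

Let $y_b=\max(\hat q_b,0)/t$. Split $\nu=\nu_1+\nu_2$ into its parts inside and outside $T$. Then $y$ has mass $\rho+\nu_1/t$ on $T$, where it equals $(\rho+\nu_1/t)\hat p$. Outside $T$, where $\hat p$ vanishes, it has mass $1-\rho+\nu_2/t$. The norm of a nonnegative vector is at most its mass, so

$$
\|\hat p-y\|\le\sqrt{(1-\rho-\nu_1/t)^2+(1-\rho+\nu_2/t)^2}\le\sqrt2\,|1-\rho|+\frac\nu t .
$$

Since $p\ge0$, taking positive parts cannot increase the distance to $p$. Hence

$$
\|y-p\|\le\Big\|\frac{\hat q}t-p\Big\|\le\frac{\|\hat q-p\|+|t-1|\,\|p\|}t .
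$$

Adding the two bounds and using $1/t\le\frac43$ gives

$$
\|\hat p-p\|\le\sqrt2\,|1-\rho|+\tfrac43\big(\nu+\|\hat q-p\|+|t-1|\,\|p\|\big).
$$

The lemma follows by Cauchy–Schwarz, because $\frac2{12}+\frac{16}9\big(\frac1{15}+\frac13+\frac1{15}\big)=\frac{269}{270}<1$. ∎

### A.4 Theorem 1: combining the lemmas

(a) Chebyshev's inequality and Lemma 2 give $P(|t-1|>\epsilon)\le2h^d\Gamma/\epsilon^2$. On $A$ we have $t\ge\frac34$, so Lemmas 1 and 3 give

$$
\mathrm{ISE}\le W+\frac{3\|\hat q-p\|^2}{h^d}+15\epsilon^2\mathcal R(f)+\frac{h^2}{\pi^2}\mathcal R(|\nabla f|).
$$

Multiply by $\mathbf 1_G$, take expectations and apply Lemma 2.

(b) If $t<\frac34$, then $\|\hat p-p\|^2\le2\le32(t-1)^2$, since $\hat p$ and $p$ are probability vectors. Together with Lemma 3 and $\|p\|\le1$, this shows that on every run

$$
\|\hat p-p\|^2\le h^dW+3\|\hat q-p\|^2+32(t-1)^2 .
$$

Take expectations and apply Lemmas 1 and 2. ∎

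### A.5 Theorem 2: the counterexamples

Fix $m$ and let $n\to\infty$. Since $B\le m$, we have $\delta\le m/\sqrt n\to0$. The terms on the right of (2) other than $12(1-\rho)^2$ have a sum tending to $\frac34\mathcal R(f')/m^2$, uniformly in $R\ge1$. As $\mathcal R(f')>0$, the first two claims follow.

Because $K=1$, the total $\hat n$ is an integer. Also $|\hat c_b|\le n$. Thus $|\rho|\le|T|\,n$ on every run.

(a) The probability that some two of the $m$ bins share a counter is at most $m^2/(2R)=1/(2n^2)$. When none do, all their estimates are exact, so $\nu=0$ and $0<\rho\le1$. Consequently

$$
E(1-\rho)^2\le1+\frac{(1+n)^2}{2n^2}\le3 .
$$

The heap holds a single bin $b$, so $\hat f_S=m\mathbf 1_b$ and

$$
\mathrm{ISE}=m-2mp_b+\mathcal R(f)\ge m-2\max f .
$$

(b) If all $m$ bins are occupied, then $T=\mathcal B$ and $\rho=1$. Let $p_{\min}>0$ be the smallest of their probabilities. Then

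$$
E(1-\rho)^2\le(1+mn)^2\,m(1-p_{\min})^n\to0 .
$$

Call the $m/2$ bins in $[\frac14,\frac34]$ *central*. Each has $p_b=1/m$. Let $D$ be the event that all $m$ bins are occupied and $|mq_b-1|\le\frac15$ for every central bin. By the law of large numbers, $P(D)\ge0.97$ for large $n$.

Let $F$ be the event that exactly one pair of the $m$ bins shares a counter, that both of its bins are central, and that their signs agree. Given that one specified pair collides, each other pair collides with probability $1/R$. So no other pair collides with conditional probability at least $1-m^2/(2R)=\frac12$. Hence

$$
P(F)\ge\binom{m/2}2\cdot\frac1R\cdot\frac12\cdot\frac12=\frac{m-2}{32m}\ge\frac5{192}.
$$

The events $D$ and $F$ are independent, so $P(D\cap F)\ge\frac1{40}$.

On $D\cap F$, the two colliding bins $a,b$ have $\hat q_a=\hat q_b=q_a+q_b\ge8/(5m)$, and all other estimates are exact. Thus $\nu=0$, $\rho=1$ and

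$$
t=1+q_a+q_b\le1+\frac{12}{5m}\le\frac65 .
$$

On these two bins $\hat f_S=m(q_a+q_b)/t\ge\frac43$, while $f=1$. Their total length is $2/m$, so $\mathrm{ISE}\ge2/(9m)$. ∎
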